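# UAV Guidance in Unknown Steady Wind Fields: Minimax Bounds for ZEM/ZEV and the Critical Exponents 1/3 and 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies time-energy optimal guidance of a point-mass UAV in a steady wind field that can be sensed only along the flown path. The only prior bound on the field is a Hölder condition with exponent $\alpha$ and constant $M$. We show that a deterministic law can guarantee a rendez-vous at rest with bounded cost if and only if $\alpha>1/3$, the exponent of Kolmogorov turbulence. Above this threshold, the Zero-Effort-Miss/Zero-Effort-Velocity (ZEM/ZEV) law succeeds without any wind model. For hover-to-hover flights, the best guaranteed cost is found for every wind strength, up to factors depending only on $\alpha$, and it has a second transition at $\alpha=2/3$. For nondegenerate flights ending at rest, with $1/3<\alpha<1$ and $M\to0$, the worst-case loss of ZEM/ZEV against a planner who knows the whole field has order $M^{2/(2-\alpha)}$. No deterministic law has a smaller leading constant.

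## I. Introduction

Small unmanned aerial vehicles (UAVs) fly at speeds comparable to that of the wind, and their acceleration commands must be computed on board. This makes closed-form guidance laws attractive. Such laws are derived for simple wind models, whereas the actual wind changes from point to point and is known only where the vehicle has already been.

In this paper we ask what any guidance law can guarantee in this situation, and how much is lost by using a closed-form one. The competing laws may measure the wind exactly along their path, remember it, make exploratory detours and choose the flight time as they go.

In still air, the trade-off between flight time and control energy is the Linear Quadratic Minimum-Time problem [2]. D'Souza [3] reduced it to a quartic equation for the flight time. Its feedback form is the ZEM/ZEV law [4], [5]. For minimum-time flight in wind with bounded acceleration, see Bakolas [6].

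Our starting point is the work of de Paiva, Carvalho and Rodrigues [1], who showed that ZEM/ZEV is optimal when the wind has a known constant acceleration. For a spatially varying field they proposed to divide the flight into segments and apply their solution on each one. They tested this procedure in simulation, without a bound on its cost.

Navigation with local flow sensing has been compared numerically with fully informed optimal control, for vehicles of fixed airspeed [7]–[9]. Gains that grow as the deadline approaches, as those of ZEM/ZEV do, are studied in prescribed-time control [10], [11]. To the best of our knowledge, the time-energy problem in an unknown field has had neither a guarantee relative to the informed optimum nor sharp lower bounds over all laws.

Several of our tools have earlier sources. Xie and Guo [12] proved limits on discrete-time feedback by building an unknown nonlinearity along the closed-loop trajectory, and our lower bounds follow that plan. The exponents $1/3$ and $2/3$ occur in Chaudru de Raynal's theorems on weak and strong uniqueness for our equations with white noise in place of the control [13], [14]. The runaway along a power-law profile in Sections V and VI is a deterministic counterpart of the counterexample in [13]. The first-order cancellation in Section IV is familiar from sensitivity theory [15].

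The paper makes four contributions:

1. An explicit energy bound for ZEM/ZEV in any wind with $\alpha>1/3$ when the flight ends at rest, and with $\alpha>1/2$ otherwise (Sec. III).
2. A proof that ZEM/ZEV is asymptotically minimax for weak wind variations, including the leading constant, for these exponents with $\alpha<1$ and nondegenerate boundary data (Sec. IV).
3. Matching upper and lower bounds on the guaranteed hover-to-hover cost, for every wind strength and $1/3<\alpha\le1$ (Sec. V).
4. A proof that for $\alpha\le1/3$ no deterministic law can even touch the target with uniformly bounded cost, although an informed planner can (Sec. VI).

Section II states the problem, Sections III to VI give the results in this order, and Section VII concludes.

## II. Problem Formulation

We use the model of [1] in a steady field $w$:

$$\dot r=v_g=v_a+w(r),\qquad \dot v_a=u. \tag{1}$$

Here $r\in\mathbb R^d$, $d\ge2$, is the position, $v_g$ is the ground velocity and $v_a$ is the velocity relative to the air. A *leg* is a set of boundary conditions

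$$r(0)=r_0\ne0,\quad v_g(0)=v_{g0},\quad r(t_f)=0,\quad v_g(t_f)=v_{gf}. \tag{2}$$

This is the rendez-vous case. In the intercept case, which appears only in Section VI, $v_g(t_f)$ is free. A *flight* is a solution of (1)–(2) with $t_f<\infty$ and $u\in L^2$. Its cost is

$$J=\int_0^{t_f}\Big(C_I+\tfrac12|u|^2\Big)dt,\qquad C_I>0 .$$

The infimum $J^*(w)$ over all flights is the cost of a planner who knows $w$.

For $0<\alpha\le1$ and $M>0$, let $\mathcal W(\alpha,M)$ be the set of $C^\infty$ fields with

$$[w]_\alpha:=\sup_{r\ne r'}\frac{|w(r)-w(r')|}{|r-r'|^\alpha}\le M .$$

An *onboard law* $\mathcal L$ assigns a flight, of cost $J_{\mathcal L}(w)$, to each $w\in\mathcal W(\alpha,M)$, subject to one requirement:

> If $\tilde w$ agrees with $w$ in a neighborhood of the track flown in $w$ up to time $t$, then the two flights coincide up to time $t$.

Such a law is deterministic. It may depend on the leg and on $C_I,\alpha,M$, and it may use all derivatives of the wind along the past track. The best guaranteed cost and the minimax regret are

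$$\mathcal V=\inf_{\mathcal L}\sup_{w}J_{\mathcal L}(w),\qquad \mathcal R=\inf_{\mathcal L}\sup_{w}\big[J_{\mathcal L}(w)-J^*(w)\big].$$

We recall the still-air solution [1], [3]. Let $\bar r_T$ be the cubic that flies the leg in time $T$. Its third derivative, which is the position costate, and its cost are

$$p_T=\frac{6[2r_0+(v_{g0}+v_{gf})T]}{T^3},\qquad F(T)=C_IT+\frac{a_1}{T}+\frac{a_2}{T^2}+\frac{a_3}{T^3},$$

where $a_1=2(|v_{g0}|^2+v_{g0}\cdot v_{gf}+|v_{gf}|^2)$, $a_2=6r_0\cdot(v_{g0}+v_{gf})$ and $a_3=6|r_0|^2$. If $\gamma$ is any still-air flight of duration $T$, then $\ddot\gamma-\ddot{\bar r}_T$ is orthogonal in $L^2$ to all affine functions. Hence $\gamma$ has cost

$$J^0(\gamma)=F(T)+\tfrac12\|\ddot\gamma-\ddot{\bar r}_T\|_2^2 . \tag{3}$$

We fix a global minimizer $T_0$ of $F$, which is a root of the quartic $T^4F'(T)$, and write $J_0=F(T_0)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

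**Remark II.1.** A constant wind can be absorbed into $v_a$, so we may assume $w(0)=0$ when analyzing flights in one given field. The known uniform acceleration $k$ of [1] can also be included, by replacing $u$ with $u+k$ and $C_I$ with $C_I+|k|^2/2$. In a given field this shifts the cost of all rendez-vous flights by the same amount, so regrets are unchanged.

**Remark II.2.** In the inertial range of Kolmogorov turbulence, velocity differences scale with exponent $1/3$, and $M^3$ plays the role of the dissipation rate [16]. All our fields are smooth. The question is whether the cost can be bounded independently of the small scale at which they become smooth.

## III. Problem Solution

### A. ZEM/ZEV without a wind model

Fix a flight time $T$ and let $\tau=T-t$ be the time-to-go. With $\mathrm{ZEM}=-r-\tau v_g$ and $\mathrm{ZEV}=v_{gf}-v_g$, the classical law is

$$u=\frac{6}{\tau^2}\mathrm{ZEM}-\frac2\tau\mathrm{ZEV}=-\frac{6r}{\tau^2}-\frac{4v_g+2v_{gf}}{\tau}. \tag{4}$$

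It uses only position and ground velocity. Put $\beta=3/2$ if $v_{gf}=0$, and $\beta=1$ otherwise.

**Theorem III.1.** *Assume $\alpha\beta>1/2$, and let $D$ satisfy*

$$|\bar r_T(T-\tau)|\le \tfrac12D\,(\tau/T)^\beta\ \ (0\le\tau\le T),\qquad 4MT\le D^{1-\alpha}. \tag{5}$$

*Such a $D$ exists if $\alpha<1$, or if $\alpha=1$ and $4MT\le1$. Then in every $w\in\mathcal W(\alpha,M)$ the law (4) completes the leg at time $T$, with*

$$|r-\bar r_T|\le2MTD^\alpha\Big(\frac\tau T\Big)^{3/2},\qquad \|u-\ddot{\bar r}_T\|_2\le\frac{27MD^\alpha}{\sqrt{(2\alpha\beta-1)T}} . \tag{6}$$

*Proof.* Take $w(0)=0$. Since $w$ grows at most linearly, the closed loop has a solution on $[0,T)$. Let $g(\tau)=w(r(T-\tau))$ and $e=r-\bar r_T$. The cubic $\bar r_T$ obeys (4) in still air, so

$$\frac{d}{dt}(\dot e-g)=u-\ddot{\bar r}_T=-\frac{6e}{\tau^2}-\frac{4\dot e}{\tau},$$

with $e=\dot e=0$ at $t=0$. For given $g$ this linear system has a unique solution. Substitution shows that it is

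$$e=-\frac{\tau^2}{T}\Big(1-\frac\tau T\Big)g(T)+\tau^2\int_\tau^T\Big(\frac{2\tau}{\sigma}-1\Big)\frac{g(\sigma)}{\sigma^2}\,d\sigma, \tag{7}$$

$$u-\ddot{\bar r}_T=\Big(\frac{6\tau}{T^2}-\frac2T\Big)g(T)-\frac{4g(\tau)}{\tau}+\int_\tau^T\Big(\frac{12\tau}{\sigma}-2\Big)\frac{g(\sigma)}{\sigma^2}\,d\sigma . \tag{8}$$

Let $D_\varepsilon$ be the maximum of $|r|/(\tau/T)^\beta$ over $\varepsilon\le\tau\le T$. On this range $|g(\tau)|\le MD_\varepsilon^\alpha(\tau/T)^{1/2}$, so (7) gives $|e|\le2MTD_\varepsilon^\alpha(\tau/T)^{3/2}$. By (5),

$$D_\varepsilon\le\tfrac12D+\tfrac12D^{1-\alpha}D_\varepsilon^\alpha ,$$

which forces $D_\varepsilon\le D$. Letting $\varepsilon\to0$ proves the first bound in (6). It also gives $|g(\tau)|\le MD^\alpha(\tau/T)^{\alpha\beta}$, and therefore

$$\|g/\tau\|_2\le \frac{MD^\alpha}{\sqrt{(2\alpha\beta-1)T}} .$$

The first term of (8) has norm $2|g(T)|/\sqrt T$. Hardy's inequality $\|\int_\tau^Tf(\sigma)\sigma^{-1}d\sigma\|_2\le2\|f\|_2$ bounds the other two terms together by $24\|g/\tau\|_2$. Since $2\alpha\beta-1\le2$, the second bound in (6) follows.

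Finally, $u\in L^2$ implies that $\dot e$ has a limit as $\tau\to0$. This limit is zero because $e=O(\tau^{3/2})$, so (2) holds. ∎

**Remark III.2.** The law of [1] adds to (4) the term $-k$, where $k$ is the wind acceleration. If $T$ is fixed and $k$ is updated continuously to the acceleration met along the path, then $r=\bar r_T$ and $u=\ddot{\bar r}_T-\frac{d}{dt}w(\bar r_T)$. For every $\alpha<1$ this has unbounded energy on $\mathcal W(\alpha,M)$, as sinusoidal fields of wavelength $\varepsilon$ and amplitude $cM\varepsilon^\alpha$ show. Exact compensation of the wind therefore destroys the guarantee (6).

### B. Cost of an arbitrary flight

The next lemma relates flights in wind to flights in still air. Part (b) is a standard fixed-point argument for controllability; compare [17].

Take $w(0)=0$. For a continuous path $r$ on $[0,T]$, let $I_w(t)=\int_0^tw(r)$. Let $I_c$ be the cubic with the same values and derivatives as $I_w$ at $0$ and $T$. We call $\gamma=r-I_w+I_c$ the *shadow* of $r$. If $|w|\le\Omega$ along $r$, the Hermite formula gives

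$$|r-\gamma|\le3T\Omega,\qquad|\ddot I_c|\le12\Omega/T . \tag{9}$$

**Lemma III.3.** *(a) A path $r$ is a flight in $w$ if and only if its shadow $\gamma$ is a still-air flight. In that case $u=\ddot\gamma-\ddot I_c$ and*

$$J=J^0(\gamma)+p_T\cdot I_w(T)+\ddot{\bar r}_T(0)\cdot w(r_0)+\tfrac12\|\ddot I_c\|_2^2 . \tag{10}$$

*(b) Let $\gamma$ be a still-air flight of duration $T$. If $|w|\le\Omega$ within distance $3T\Omega$ of its track, then $\gamma$ is the shadow of a flight in $w$ satisfying (9).*

*Proof.* The function $I_w-I_c$ and its derivative vanish at both ends, and $v_a=\dot r-w(r)=\dot\gamma-\dot I_c$. This gives the equivalence and the formula for $u$. Since $\ddot I_c$ is affine,

$$-\int_0^T\ddot\gamma\cdot\ddot I_c=-\int_0^T\ddot{\bar r}_T\cdot\ddot I_c=\ddot{\bar r}_T(0)\cdot w(r_0)+p_T\cdot I_w(T),$$

which proves (10).

For (b), the map $r\mapsto\gamma+I_w-I_c$ sends the closed ball of radius $3T\Omega$ around $\gamma$ in $C([0,T])$ into itself. It is continuous and its image is uniformly Lipschitz. Schauder's theorem gives a fixed point. ∎

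## IV. Optimality of ZEM/ZEV for Weak Wind Variations

Write $p=p_{T_0}$ and $q(s)=\bar r_{T_0}(T_0s)$ for $0\le s\le1$. We call the leg *regular* if:

- $T_0$ is the only global minimizer of $F$, and $F''(T_0)>0$;
- $p\ne0$;
- for all but finitely many $s$, the curve $q$ visits the point $q(s)$ only once.

The first condition excludes a tie or a multiple root at the optimal flight time. Every hover-to-hover leg ($v_{g0}=v_{gf}=0$) is regular.

A still-air flight of duration $T=T_0+\theta$ can be written uniquely as $\gamma(Ts)=q(s)+\xi(s)$, where

$$\xi(s)=\theta\big[s(1-s)^2v_{g0}-s^2(1-s)v_{gf}\big]+y(s),\qquad y\in H^2_0(0,1).$$

We use $\zeta=(\theta,y)$ as its coordinates. Let $\xi^\perp$ be the component of $\xi$ normal to $q'$, which is defined except at finitely many $s$. For a regular leg, put

$$Q(\zeta)=\tfrac12F''(T_0)\theta^2+\frac{1}{2T_0^3}\int_0^1|y''|^2,\qquad N(\zeta)=T_0|p|\int_0^1|\xi^\perp|^\alpha ,$$

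$$\kappa=\sup_\zeta\,[N(\zeta)-Q(\zeta)] .$$

With the norm $\|\zeta\|=Q(\zeta)^{1/2}$ we have $\|\xi\|_{C^1}\le K\|\zeta\|$. Since $N$ is nonzero and homogeneous of degree $\alpha$, it follows that $0<\kappa<\infty$.

Let $J_Z(w)$ be the cost of (4) with $T=T_0$, and let $\mathcal R_Z=\sup_w[J_Z(w)-J^*(w)]$. This law depends on neither $\alpha$ nor $M$.

**Theorem IV.1.** *Fix $C_I$, a leg, and $\alpha$ with $\alpha\beta>1/2$, and let $M\to0$. Then $\mathcal R_Z=O(M)$. If the leg is regular and $\alpha<1$, then*

$$\mathcal R_Z=(\kappa+o(1))M^{2/(2-\alpha)}\qquad\text{and}\qquad\mathcal R=(\kappa+o(1))M^{2/(2-\alpha)} .$$

*If the leg is regular and $\alpha=1$, both quantities are of exact order $M^2$.*

*Proof.* Put $\delta=M^{1/(2-\alpha)}$, so that $M\delta^\alpha=\delta^2$. All estimates below are uniform in $w$.

*Upper bound.* Take $w(0)=0$ and define

$$A(\xi)=T_0\,p\cdot\int_0^1w(q+\xi)\,ds+\ddot{\bar r}_{T_0}(0)\cdot w(r_0).$$

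By (6), the ZEM/ZEV flight stays within $O(M)$ of $\bar r_{T_0}$. By (3), (6) and (9), its shadow costs $J_0+O(M^2)$. Thus (10) gives

$$J_Z=J_0+A(0)+O(M^{1+\alpha}). \tag{11}$$

Consider any flight with cost $J\le J_Z$. Its duration $T$ and $\|u\|_2$ are bounded. Hence $v_a$ is bounded, and so are $r$ and $v_g$ by Gronwall's inequality. As $r_0\ne0$, the duration is also bounded away from zero. Now (9) and (10) give $J=J^0(\zeta)+O(M)$, where $\zeta$ describes the shadow. Since $J^0(\zeta)\ge J_0$, we obtain $\mathcal R_Z=O(M)$, and also $J^0(\zeta)=J_0+O(M)$.

From now on the leg is regular. By (3), $J^0(\zeta)\to J_0$ forces $\zeta\to0$, and

$$J^0(\zeta)=J_0+Q(\zeta)+O(\|\zeta\|^3). \tag{12}$$

Subtracting (10) from (11) gives

$$0\le J_Z-J=A(0)-A(\xi)-Q(\zeta)+O\big(\|\zeta\|^3+M\|\zeta\|+M^{1+\alpha}\big). \tag{13}$$

Because $|A(0)-A(\xi)|\le KM\|\zeta\|^\alpha$, this implies $\|\zeta\|\le K\delta$ and $\mathcal R_Z\le K\delta^2$. That is the required upper bound for $\alpha=1$.

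For $\alpha<1$ the error term in (13) is $o(\delta^2)$. It remains to show that the tangential part of $\xi$ is negligible. Given $\varepsilon>0$, choose a smooth $\omega:[0,1]\to[0,1]$ that vanishes near $0$, $1$ and the zeros of $q'$, and equals $1$ outside a set of measure $\varepsilon$. Put

$$\lambda=\omega\,\frac{\xi\cdot q'}{|q'|^2},\qquad \|\lambda\|_{C^1}\le K_\varepsilon\delta .$$

For small $M$ the map $s\mapsto s+\lambda(s)$ is a diffeomorphism of $[0,1]$. A change of variables gives

$$\Big|\int_0^1w(q(s+\lambda))\,ds-\int_0^1w(q(s))\,ds\Big|\le K_\varepsilon M\delta .$$

Moreover, $q(s)+\xi-q(s+\lambda)$ differs from $\xi-\lambda q'$ by at most $K_\varepsilon\delta^2$. The vector $\xi-\lambda q'$ equals $\xi^\perp$ where $\omega=1$, and it has length at most $|\xi|$ everywhere. The Hölder bound then yields

$$|A(0)-A(\xi)|\le MN(\zeta)+K\varepsilon\delta^2+o(\delta^2).$$

By homogeneity, $MN(\zeta)-Q(\zeta)=\delta^2[N(\zeta/\delta)-Q(\zeta/\delta)]\le\kappa\delta^2$. Since $\varepsilon$ is arbitrary, (13) gives $\mathcal R_Z\le(\kappa+o(1))\delta^2$.

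*Lower bound.* This part also covers $\alpha=1$. Take any sequence $M\to0$ and an onboard law for each $M$. Let $\zeta_0$ describe the flight of the law in still air, and let $\Gamma$ be its track. If $J^0(\zeta_0)\ge J_0+\kappa\delta^2$, still air already gives the required regret. Otherwise $\|\zeta_0\|\le K\delta$ by (12).

Fix any $\zeta_*$. Choose the sign in $\zeta_1=\zeta_0\pm\delta\zeta_*$ so that $Q(\zeta_1)\le Q(\zeta_0)+\delta^2Q(\zeta_*)$. Write $\xi_0,\xi_1,\xi_*$ for the corresponding displacements.

We now hide a favorable wind beside $\Gamma$. Let $f$ be the convolution of $(\operatorname{dist}(\cdot,\Gamma)-2\delta^2)_+^\alpha$ with a mollifier of radius $\delta^2$, and set $w=-Mf\,p/|p|$. This field belongs to $\mathcal W(\alpha,M)$ and vanishes near $\Gamma$. The law therefore still pays at least $J^0(\zeta_0)$.

Within distance $\delta$ of the track of $\zeta_1$ we have $|w|\le K\delta^2$. Lemma III.3 supplies a flight with shadow $\zeta_1$, and so

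$$J^*(w)\le J^0(\zeta_1)-MT_0|p|\int_0^1\operatorname{dist}(q+\xi_1,\Gamma)^\alpha\,ds+o(\delta^2). \tag{14}$$

For all but finitely many $s$, regularity gives a $c_s>0$ with $|q(s')-q(s)|\ge c_s|s'-s|$ for all $s'$. If $q(s')+\xi_0(s')$ is a point of $\Gamma$ nearest to $q(s)+\xi_1(s)$, it follows that $s'-s=O(\delta)$. The difference of these two points is then

$$\pm\delta\xi_*(s)-(s'-s)q'(s)+O(\delta^2),$$

which has length at least $\delta|\xi_*^\perp(s)|-O(\delta^2)$. By Fatou's lemma, (12) and (14), the regret is at least $[N(\zeta_*)-Q(\zeta_*)-o(1)]\delta^2$. As $\zeta_*$ is arbitrary and $\mathcal R\le\mathcal R_Z$, the proof is complete. ∎

## V. Optimal Cost for Winds of Any Strength

In this section the leg is hover-to-hover, with length $L=|r_0|$. Then

$$T_0=\Big(\frac{18L^2}{C_I}\Big)^{1/4},\qquad J_0=\frac{24L^2}{T_0^3}=\frac43C_IT_0 .$$

We measure the wind by $\mu=ML^\alpha/(L/T_0)$, its possible variation over the leg divided by the mean still-air speed. Note that $M^3L^{3\alpha-1}=\mu^3J_0/24$.

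**Theorem V.1.** *For a hover-to-hover leg and all $L,M,C_I>0$, up to factors depending only on $\alpha$,*

$$\frac{\mathcal V}{J_0}\asymp\begin{cases}1+\mu^3, & 1/3<\alpha\le2/3,\\[2pt] 1+\mu^{1/(2\alpha-1)}, & 2/3<\alpha\le1 .\end{cases}$$

*This order is attained by dividing the leg into $n$ equal hover-to-hover segments and flying each one with (4). Here $n=1$ if $\alpha\le2/3$, and $n=\lceil\mu^{2/(2\alpha-1)}\rceil$ otherwise.*

### A. Upper bound

Fly each segment, of length $\ell=L/n$, in time

$$T=\min\{T_0n^{-1/2},\ \ell^{1-\alpha}/(4M)\}.$$

With $s=\tau/T$, the nominal distance to the end of the segment is $\ell(3s^2-2s^3)\le\sqrt2\,\ell s^{3/2}$. Hence (5) holds with $D=3\ell$, and $MD^\alpha\le\ell/T$. By (6), the energy on one segment is at most $K\ell^2/T^3$. The total cost is at most

$$Kn\big(J_0n^{-1/2}+M^3\ell^{3\alpha-1}\big)\le KJ_0\big(n^{1/2}+\mu^3n^{2-3\alpha}\big).$$

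The stated choices of $n$ give the upper bounds.

### B. Lower bound

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. We use two elementary facts, here and in Section VI.

- **(H1)** If $|f(y)|\le m|y|^\alpha$, and $|Df(y)|\le m|y|^{\alpha-1}$ for $y\ne0$, then $[f]_\alpha\le5m$. (Use the derivative bound when $|y-y'|\le|y|/2$, and the size bound otherwise.)
- **(H2)** If at each point at most one of the functions $f_i$ is nonzero, then $[\sum f_i]_\alpha\le2\max_i[f_i]_\alpha$.

**Lemma V.2.** *Let $1/3<\alpha<1$. Suppose that an onboard law completes the hover-to-hover leg within time $T$ in every $w\in\mathcal W(\alpha,M)$. Then in some such field*

$$\int|u|^2dt\ \ge\ c\,M^3L^{3\alpha-1}\Big(\frac{L^{1-\alpha}}{MT}\Big)^{(3-2/\alpha)_+},$$

*where $c>0$ depends only on $\alpha$.*

*Proof.* Whenever the vehicle enters new territory fast enough, we let a tailwind grow until the vehicle pays to brake.

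Let $x$ be the coordinate along $e_x=-r_0/L$, so that the leg goes from $x=-L$ to $x=0$. We use fields of the form $W(x)e_x$. Put $m=cM$, $\sigma=L/(2T)$ and $h_*=(\sigma/m)^{1/\alpha}$. Let $\phi(y)=my_+^\alpha\chi(y/h_*)$. Then

$$\sigma+\phi(y)\ge m\max(y,h_*)^\alpha\qquad(y\ge0). \tag{15}$$

A *ramp* at $x'$ is the function $\phi(x-x')$. A *bump* of size $h$ is this ramp multiplied by $1-\chi((x-x')/(4h))$. By (H1) and (H2), if $c$ is small, every finite sum of nonoverlapping ramps and bumps gives a field in $\mathcal W(\alpha,M)$.

Start with $W_0=0$ and $x_0=-L$. Suppose that $W_j$ vanishes for $x\ge x_j$, where $x_j<0$, and consider the flight in $W_j$. Let $t_j$ be the first time at which $x=x_j$. Let $t_j'\ge t_j$ be the first time at which either $x=0$, or $x$ equals its running maximum and $\dot x\ge\sigma$. Put $x_j'=x(t_j')$. Between these two times the running maximum has derivative at most $\sigma$ almost everywhere, so

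$$0\le x_j'-x_j\le\sigma(t_j'-t_j). \tag{16}$$

If $x_j'=0$, stop. Otherwise add a ramp at $x_j'$, which does not change the flight up to $t_j'$. Let $y=x-x_j'$, and let $\nu$ be the change in $e_x\cdot v_a$ since $t_j'$. While $y\ge0$,

$$\dot y\ge\sigma+\phi(y)+\nu .$$

Let $t_j''$ be the first time at which $\nu=-\frac12(\sigma+\phi(y))$. Until then $\dot y\ge\frac12(\sigma+\phi(y))\ge\sigma/2$. This time exists because the flight ends at rest. With $h_j=\max(y(t_j''),h_*)$, inequality (15) gives

$$t_j''-t_j'\le\int_0^{h_j}\frac{2\,dy}{my^\alpha}=\frac{2h_j^{1-\alpha}}{(1-\alpha)m},\qquad|\nu(t_j'')|\ge\tfrac12mh_j^\alpha .$$

By the Cauchy–Schwarz inequality,

$$\int_{t_j'}^{t_j''}|u|^2dt\ge\frac{1-\alpha}{8}\,m^3h_j^{3\alpha-1}. \tag{17}$$

Now replace the ramp with the bump of size $h_j$, and call the resulting profile $W_{j+1}$. The ramp and the bump agree for $y\le2h_j$, so the flight up to $t_j''$ is unchanged. Put $x_{j+1}=x_j'+4h_j$, and stop if $x_{j+1}\ge0$.

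Since $h_j\ge h_*$, the construction ends after finitely many steps. In the final field, all the intervals $[t_j,t_j']$ and $[t_j',t_j'']$ belong to one flight and do not overlap. By (16), $L\le\sigma T+4\sum h_j$, so $\sum h_j\ge L/8$. Consequently

$$\sum h_j^{3\alpha-1}\ge\begin{cases}(L/8)^{3\alpha-1}, & \alpha\le2/3,\\ h_*^{3\alpha-2}L/8, & \alpha>2/3,\end{cases}$$

where the first case uses subadditivity. Summing (17) proves the lemma. ∎

*Proof of the lower bound in Theorem V.1.* Let a law have finite worst-case cost $bJ_0$. Still air shows that $b\ge1$, and every flight of the law ends within $T=bJ_0/C_I=\frac43bT_0$.

For $\alpha\le2/3$, Lemma V.2 gives $b\ge c\mu^3$. For $2/3<\alpha<1$ it gives $b\ge c\mu^3(\mu b)^{2/\alpha-3}$, that is, $b\ge c\mu^{1/(2\alpha-1)}$.

For $\alpha=1$, take $w(r)=Mr$. Then $v_a$ must change by $ML$, so $J\ge\sqrt{2C_I}\int|u|\,dt\ge\sqrt{2C_I}\,ML=\mu J_0/4$. ∎

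**Remark V.3.** These bounds also describe the minimum control energy case $C_I=0$, studied in [1] for constant wind. For $1/3<\alpha\le2/3$, the least energy that can be guaranteed under a deadline $T$ has order

$$L^2/T^3+M^3L^{3\alpha-1}.$$

Flying for longer than $L^{1-\alpha}/M$ therefore gains at most a constant factor. For $\alpha>2/3$, using more segments makes the guaranteed energy tend to zero as $T\to\infty$.

## VI. On the Existence of Guidance Laws with Bounded Cost

**Theorem VI.1.** *Let $0<\alpha\le1/3$ and $M,C_I>0$. For every rendez-vous or intercept leg, $J^*$ is bounded on $\mathcal W(\alpha,M)$, but $\mathcal V=\mathcal R=\infty$.*

Together with Theorem III.1, this shows that for a rendez-vous at rest, and for an intercept, $\mathcal V$ is finite if and only if $\alpha>1/3$.

*Proof.* For the first assertion take $w(0)=0$ and $\gamma=\bar r_{T_0}$, with $v_{gf}=0$ in the intercept case. Choose $\Omega$ so large that $M(\max|\gamma|+3T_0\Omega)^\alpha\le\Omega$. Lemma III.3 then bounds $J^*(w)$ uniformly.

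Suppose now that an onboard law always has cost at most $B$. We construct an outflow in which missing the target has a fixed price, and then show that any arrival can be spoiled by gusts close to the target. Write $\rho=|r|$ and $\hat r=r/\rho$.

*Step 1: the test fields.* Let $H:(0,\infty)\to(0,2]$ be smooth and nondecreasing, equal to $\rho^{1/3}$ for $\rho\le1$, and constant for $\rho\ge2$. The outflow is $w_\circ=mH(\rho)\hat r$.

A *gust of radius* $a\le1$ is a smooth field $\psi$, compactly supported in the shell $a/4<\rho<a$, such that

$$|\psi|\le\tfrac18m\rho^{1/3},\qquad[\psi]_{1/3}\le K_1m .$$

Here $K_1$ is an absolute constant, large enough for the gusts of Steps 3 and 4. Let $\mathcal G$ consist of the sums of $w_\circ$ and finitely many gusts with disjoint shells.

For $w\in\mathcal G$ and small $\varepsilon$, the field $w^\varepsilon=\chi(2\rho/\varepsilon)w$ is smooth and bounded by $3m$. By (H1) and (H2), $[w^\varepsilon]_{1/3}\le Km$. We can therefore fix $m>0$ so that all these fields belong to $\mathcal W(\alpha,M)$.

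For $\varepsilon'<\varepsilon$, the flights in $w^\varepsilon$ and $w^{\varepsilon'}$ agree until the first time $t_\varepsilon$ at which $\rho=\varepsilon$. Together they define a trajectory in $w$ on $[0,t_w)$, where $t_w=\lim_{\varepsilon\to0}t_\varepsilon$. We call it the *approach* in $w$. Its cost $E(w)$ is at most $B$, so $t_w<\infty$ and $v_a$ has a limit at $t_w$. Also $r\to0$ as $t\to t_w$, and $r\ne0$ before. The arrival is *soft* if $v_a(t_w)=0$ and *hard* otherwise.

Adding a gust of small radius $a$ gives another field of $\mathcal G$, and leaves the approach unchanged until $t_a$. We call the cost of the new approach after $t_a$ the *remaining cost*.

*Step 2: the price of a miss.* Put $z=\hat r\cdot v_a/(mH(\rho))$. We show that there is $c_0>0$, independent of $w\in\mathcal G$, such that reaching the target from any state with $z\ge-\frac12$ costs at least $c_0$.

Let $\psi=w-w_\circ$, and let $v^\perp$ be the part of $v_a$ normal to $r$. Then

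$$\dot\rho\ge mH\big(z+\tfrac78\big),\qquad\frac{d}{dt}(\hat r\cdot v_a)=\hat r\cdot u+\frac{v^\perp\cdot(v^\perp+\psi)}{\rho}\ge-|u|-\frac{|\psi|^2}{4\rho}.$$

In the band $-\frac34\le z\le-\frac12$ we have $\dot\rho\ge mH/8$. If also $\rho\le1$, then

$$\dot z\ge-\frac{|u|}{m\rho^{1/3}}+\Big(\frac1{48}-\frac1{256}\Big)\frac{m}{\rho^{2/3}}\ge-\frac{|u|}{m\rho^{1/3}}+\frac{m}{64\rho^{2/3}}\ge-\frac{16|u|^2}{m^3}.$$

If instead $\rho\ge1$, then $\psi=0$ and $\dot z\ge-|u|/m$. Throughout the band, therefore,

$$\dot z\ge-\frac{C_I+\frac12|u|^2}{4c_0},\qquad c_0=\min\Big\{\frac{m^3}{128},\frac{m\sqrt{2C_I}}{4}\Big\}.$$

To reach the target, $\rho$ must decrease at some time, and this requires $z<-\frac78$. So $z$ crosses the band downward, at a cost of at least $c_0$.

*Step 3: preventing a soft arrival.* We show that there is $c_1\in(0,c_0]$ with the following property. For each $w\in\mathcal G$ there are gusts of arbitrarily small radius that either make the remaining cost at least $c_1$ or make the arrival hard.

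Fix the constants

$$s_0=10^{-6},\quad\eta=\frac{s_0^{3/2}}{1296},\quad S=1+\frac2\eta,\quad c_1=\min\Big\{c_0,\frac{m^3\eta^2}{2S}\Big\}.$$

By Sard's theorem for the $C^1$ function $\rho(t)$, there are arbitrarily small $a$ with $\dot\rho(t_a)<0$. Rescale by

$$r=aX,\qquad v_a=ma^{1/3}Y,\qquad t=t_a+a^{2/3}s/m .$$

Then $|X(0)|=1$ and $X(0)\cdot Y(0)=-1-\sigma$ for some $\sigma>0$. Choose $0<\delta<\frac14$ with $\delta^{1/3}<8\sigma$, and add the gust

$$\psi=-ma^{1/3}\phi(1-\rho/a)\,\hat r,\qquad\phi(y)=\tfrac18y_+^{1/3}\chi(y/\delta)\,[1-\chi(2y)] .$$

By (H1), its Hölder constant is at most $Km$, independently of $a$ and $\delta$. Also $\sigma+\phi(y)>\frac18y^{1/3}$ on $[0,\frac14]$.

Suppose that the remaining cost is less than $c_1$ and the arrival is soft. Since $\int|Y'|^2ds=m^{-3}\int|u|^2dt$,

$$|Y(s)-Y(0)|\le\eta\sqrt{s/S}.$$

Thus $Y\ne0$ for $s\le S$, and the approach lasts beyond $s=S$. The cost bound $B$ also bounds the ground speed, so until then $\rho=O(a^{2/3})$. For small $a$, the vehicle thus meets no earlier gust. It obeys

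$$X'=Y+W\hat X,\qquad 0\le W=|X|^{1/3}-\phi(1-|X|)\le|X|^{1/3},$$

where $\hat X=X/|X|$.

We first find $s_1\le s_0$ such that

$$|X(s_1)|\le1,\qquad|Y(0)|-|X(s_1)|^{1/3}\ge2\eta . \tag{18}$$

If $|Y(0)|\ge2$, take $s_1=0$. Otherwise let $y=1-|X|$. On $[0,s_0]$ we have $|Y|\le3$, $|y|\le\frac14$ and $|\hat X'|\le|Y|/|X|\le4$. Therefore

$$\hat X\cdot Y\le-1-\sigma+8s+\eta\sqrt s\le-1-\sigma+\sqrt s/100 .$$

As long as $y\ge0$, it follows that

$$y'>\tfrac18y^{1/3}-\sqrt s/100 .$$

Since $y'(0)=\sigma>0$, the function $y$ starts above $s^{3/2}/216$. It cannot meet this curve again on $(0,s_0]$, because $\frac1{48}-\frac1{100}>\frac1{144}$. Hence $y(s_0)\ge6\eta$, which gives (18) with $s_1=s_0$.

Now let $x=X\cdot Y(0)/|Y(0)|$. The wind component in this direction is at least $-|x|^{1/3}$ when $x<0$, and it is nonnegative when $x\ge0$. By (18), $x'\ge\eta$ whenever $s\le S$ and $x\ge-|X(s_1)|$. Hence $x(S)\ge1$. At $s=S$ we then have $|X|\ge1$ and $\hat X\cdot Y\ge-\eta$, so $z\ge-\frac12$. By Step 2 the remaining cost is at least $c_0$, a contradiction.

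*Step 4: preventing a hard arrival.* Suppose that the arrival in $w$ is hard. We show that, for every small $a$, some gust makes the remaining cost at least $c_0$.

Let $v_1=v_a(t_a)$ and $V=|v_1|$, which has a positive limit as $a\to0$. Since $d\ge2$, there is a unit vector $n\perp v_1$ with $n\cdot r(t_a)\ge0$. Add the crosswind

$$\psi=\tfrac1{16}ma^{1/3}\chi_1(\rho/a)\,n ,$$

where $0\le\chi_1\le1$ is a fixed smooth function, compactly supported in $(\frac14,1)$ and equal to $1$ on $[\frac12,\frac34]$.

Suppose that the remaining cost is less than $c_0$. Follow the new approach for a time $2a/V$ after $t_a$, or until it ends if that is sooner. On this interval,

$$v_a-v_1=O(a^{1/2}),\qquad\rho=O(a),\qquad\dot r=v_1+O(a^{1/3}).$$

The coordinate along $v_1$ increases at a rate of at least $V/2$, so $\int\rho^{-2/3}dt=O(a^{1/3})$. The lateral coordinate $y=n\cdot r$ satisfies

$$\dot y=m\rho^{-2/3}y+n\cdot\psi+n\cdot(v_a-v_1),$$

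and for small $a$ the integrating factor of this equation lies in $[1,2]$.

If the approach ended on this interval, it would spend a time of at least $a/(8V)$ where $\chi_1=1$. Its final lateral coordinate would satisfy

$$y\ge\frac{ma^{4/3}}{128V}-O(a^{3/2})>0,$$

which is impossible. So the approach continues to time $t_a+2a/V$. At that time $r\cdot v_a\ge aV-o(a)>0$, and Step 2 again gives a contradiction.

*Step 5: conclusion.* Let $E^*=\sup_{\mathcal G}E\le B$, and choose $w$ with $E(w)>E^*-c_1$. Apply Step 3 with $a$ so small that the cost before $t_a$ already exceeds $E^*-c_1$. The remaining cost must then be less than $c_1$. Hence the new field $w'$ has a hard arrival, and $E(w')>E^*-c_1$.

Applying Step 4 to $w'$ in the same way gives $w''\in\mathcal G$ with

$$E(w'')>E^*-c_1+c_0\ge E^* .$$

This contradiction proves that $\mathcal V=\infty$. Since $J^*$ is bounded, $\mathcal R=\infty$ as well. ∎

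**Remark VI.2.** The fields constructed in Sections V and VI are not divergence-free. For flight at constant altitude this is no restriction. Given a planar field $w$ and a mollifier $\varrho$, write $z$ for altitude and put

$$f(x,z)=\int\varrho(y)\,w(x-zy)\,dy,\qquad\tilde w=\big(f+z\,\partial_zf,\ -z\operatorname{div}_xf\big).$$

Then $\tilde w$ is divergence-free and equals $(w,0)$ at $z=0$. Near this plane it depends only on nearby values of $w$. Integration by parts in $y$ gives $[\tilde w]_\alpha\le K[w]_\alpha$. The lower bounds of Theorems V.1 and VI.1 therefore hold for level flight in steady incompressible three-dimensional winds.

## VII. Conclusions

This paper determined limits of time-energy guidance in an unknown steady wind, for deterministic laws with exact local sensing and unconstrained acceleration. A rendez-vous at rest can be guaranteed at bounded cost exactly when the Hölder exponent exceeds $1/3$. In that range, ZEM/ZEV with suitable flight times attains the best guaranteed hover-to-hover cost up to a constant factor, using intermediate stops when $\alpha>2/3$. For regular legs ending at rest, weak wind variations and $1/3<\alpha<1$, ZEM/ZEV with the optimal root of the still-air quartic attains the minimax regret to leading order. The same holds for a nonzero terminal velocity when $1/2<\alpha<1$.

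Two cases are not settled here. One is a rendez-vous at nonzero velocity for $1/3<\alpha\le1/2$. The other is whether the threshold stays at $1/3$ when the wind is incompressible and the vehicle may move freely in three dimensions.

## References

[1] E. C. de Paiva, B. Carvalho, and L. Rodrigues, "UAV optimal guidance in wind fields using ZEM/ZEV with generalized performance index," arXiv:2006.09614, 2020.

[2] E. I. Verriest and F. L. Lewis, "On the linear quadratic minimum-time problem," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[3] C. N. D'Souza, "An optimal guidance law for planetary landing," *AIAA Guidance, Navigation, and Control Conference*, 1997.

[4] B. Ebrahimi, M. Bahrami, and J. Roshanian, "Optimal sliding-mode guidance with terminal velocity constraint for fixed-interval propulsive maneuvers," *Acta Astronautica*, vol. 62, 2008.

[5] Y. Guo, M. Hawkins, and B. Wie, "Applications of generalized zero-effort-miss/zero-effort-velocity feedback guidance algorithm," *J. Guid. Control Dyn.*, vol. 36, 2013.

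[6] E. Bakolas, "Optimal guidance of the isotropic rocket in the presence of wind," *J. Optim. Theory Appl.*, vol. 162, 2014.

[7] L. Biferale, F. Bonaccorso, M. Buzzicotti, P. Clark Di Leoni, and K. Gustavsson, "Zermelo's problem: Optimal point-to-point navigation in 2D turbulent flows using reinforcement learning," *Chaos*, vol. 29, 103138, 2019.

[8] P. Gunnarson, I. Mandralis, G. Novati, P. Koumoutsakos, and J. O. Dabiri, "Learning efficient navigation in vortical flow fields," arXiv:2102.10536, 2021.

[9] V. Parfenyev, "Optimal navigation in two-dimensional flows: Control theory and reinforcement learning," arXiv:2512.08766, 2025.

[10] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[11] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

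[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[13] P.-E. Chaudru de Raynal, "Weak well posedness for hypoelliptic stochastic differential equation with singular drift: a sharp result," arXiv:1606.05458, 2016.

[14] P.-E. Chaudru de Raynal, "Strong existence and uniqueness for degenerate SDE with Hölder drift," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 53, 2017.

[15] B. Pagurek, "Sensitivity of the performance of optimal control systems to plant parameter variations," *IEEE Trans. Autom. Control*, vol. 10, 1965.

[16] U. Frisch, *Turbulence: The Legacy of A. N. Kolmogorov*. Cambridge University Press, 1995.

[17] D. L. Lukes, "Global controllability of nonlinear systems," *SIAM J. Control*, vol. 10, 1972.
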